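# A chi-square bound for reusing feasibility-check replications in rapid screening

Claude

*Autonomous unpublished manuscript*

**Abstract** Rapid screening with a stochastic constraint discards the objective observations produced during a sequential feasibility check, because their number depends on correlated data. We ask how large the screening error can become if they are kept. We assume bivariate normal output, independently simulated solutions that are desirable or acceptable, and the usual triangular check. Each mean is computed with and without the replication that ended the check, and the more cautious value is used. For any linear combination of $k\ge2$ means, the probability that all $k$ solutions are declared feasible and the estimate is too high by $z$ true standard errors is at most $\Pr\{\chi^2_k\ge z^2\}$, whatever the correlations and the tolerance level. The bound is asymptotically sharp as $z\to\infty$, for small tolerances and large initial samples. It yields a valid restart-free algorithm for unknown variances. We also disprove a conjecture of Tsai and Yang on the reuse of screening data.

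**Keywords** Simulation · Ranking and selection · Stochastic constraint · Feasibility check · Sample reuse

## 1 Introduction

A simulation replication usually reports several performance measures at once. An analyst who simulates a solution to check a constraint therefore also learns about its objective. Ranking and selection procedures differ in how they treat this information. For instance, Andradóttir and Kim (2010) gave a valid fully sequential procedure that checks feasibility and compares objectives simultaneously, and Healey et al. (2014) treated multiple constraints. Tsai and Yang (2017) combined a feasibility check with the subset screening and clean-up selection of Boesel et al. (2003). Their Algorithm A completes the check first and then restarts sampling, since the sample size left by the check is correlated with the objective observations. Near the constraint boundary, the discarded sample can be much larger than the one that replaces it.

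Sample reuse has also been studied in other settings. Eckman and Henderson (2018) showed that reusing search data can destroy selection guarantees. Huang et al. (2026) reused samples in knockout tournaments by protecting against every potential opponent. Zhao and Eckman (2026) constructed constrained screening procedures from a given valid confidence region.

The closest statistical work concerns a secondary endpoint after a sequential clinical trial. Tamhane et al. (2010) and Glimm et al. (2010) showed that the unadjusted test can exceed its level and that group sequential boundaries repair it. Weng and Coad (2006) derived approximate corrections. These results concern a single stopping time, whereas screening compares solutions that stop at different times. Confidence sequences (Howard et al. 2021) allow arbitrary stopping times, but the law of the iterated logarithm forces their critical values to grow without bound with the sample size.

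This paper determines how much protection the restart provides. In the normal model of Sect. 2, and with a precaution involving one replication per solution, a pairwise comparison at $z$ true standard errors has error probability at most $e^{-z^2/2}$. This finite-sample bound does not depend on how long the checks can run. It is also asymptotically sharp, so reuse with the ordinary critical value can inflate the error by a factor of about $\sqrt{2\pi}\,z$ for large $z$. Both statements extend to $k$ solutions, with the $\chi^2_k$ tail. We use the bound to build a restart-free algorithm whose guarantee covers unknown variances and candidates generated from earlier output. We also show that the guarantee conjectured in Theorem 4 of Tsai and Yang (2017) is false.

Section 2 describes the model and the feasibility check. Section 3 states the results and the algorithm, Sect. 4 illustrates the size of the correction, and Sect. 5 concludes. The proofs are collected in the Appendix.

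## 2 Framework

Replication $j$ of solution $i$ returns an objective observation $X_{ij}$ and a constraint observation $Y_{ij}$. Throughout, the pairs $(X_{ij},Y_{ij})$, $j\ge1$, are independent and identically distributed bivariate normal vectors. They have means $(x_i,y_i)$, positive variances $(\sigma_i^2,\omega_i^2)$ and an arbitrary correlation in $[-1,1]$. Different solutions are simulated independently.

We seek the largest $x_i$ subject to $y_i\le Q$. Given a tolerance $\epsilon>0$, a solution is *desirable* if $y_i\le Q-\epsilon$, *acceptable* if $Q-\epsilon<y_i\le Q+\epsilon$, and *unacceptable* otherwise.

We use the feasibility check of Andradóttir and Kim (2010) with the usual choice $c=1$ of their shape parameter. Fix $h>0$ and $n_0\ge2$, and put $\nu=n_0-1$. Let $S_i^2$ and $V_i^2$ be the sample variances of the first $n_0$ objective and constraint observations, respectively. The check stops at

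$$
\tau_i=\min\Big\{n\ge n_0:\Big|\sum_{j\le n}(Y_{ij}-Q)\Big|\ge\Gamma_i(n)\Big\},\qquad 
\Gamma_i(n)=\Big(\frac{h^2V_i^2}{2\epsilon}-\frac{\epsilon n}{2}\Big)^+ .
$$

The solution is declared feasible if the final sum is at most $-\Gamma_i(\tau_i)$, and we denote this event by $F_i$. Andradóttir and Kim (2010) proved that a desirable or unacceptable solution is misclassified with probability at most

$$
\tfrac12\,(1+h^2/\nu)^{-\nu/2}. \tag{1}
$$

Let $\delta>0$ be the indifference-zone parameter. Call a generated solution *clearly best* if it is desirable and its objective mean exceeds that of every other generated desirable or acceptable solution by at least $\delta$. The required guarantee is

$$
\Pr\{\text{a clearly best solution exists and is not selected}\}\le\alpha. \tag{2}
$$

For a fixed set of candidates, this is the usual probability of correct selection guarantee.

## 3 Screening without a restart

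### 3.1 Setting and notation

Let $N_i\ge n_0$ be a sample size scheduled before solution $i$ is simulated. The replications of the check count toward it, so further replications are needed only if $\tau_i<N_i$. Write $\bar X_i(n)$ for the mean of the first $n$ objective observations, and define

$$
n_i=\max\{N_i,\tau_i-1\},\qquad n_i'=\max\{N_i,\tau_i\},
$$

$$
L_i=\min\{\bar X_i(n_i),\bar X_i(n_i')\},\qquad U_i=\max\{\bar X_i(n_i),\bar X_i(n_i')\}.
$$

The two means differ by at most one replication. Using both removes the effect of the overshoot at the boundary without requiring the sign of the correlation.

For nonzero constants $c_1,\dots,c_k$, let $\hat X_i=L_i$ if $c_i>0$ and $\hat X_i=U_i$ if $c_i<0$. The standardized error of the linear combination is

$$
D=\frac{\sum_{i=1}^k c_i(\hat X_i-x_i)}{\big(\sum_{i=1}^k c_i^2\sigma_i^2/n_i\big)^{1/2}} .
$$

Screening is the case $k=2$ with coefficients $(1,-1)$. Let $\mathcal S$ be the $\sigma$-field generated by the deviations of each solution's first $n_0$ observation pairs from their sample mean. It determines all $S_i$ and $V_i$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

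### 3.2 The error caused by reuse

**Theorem 1** *Suppose that $k\ge2$ and that solutions $1,\dots,k$ are desirable or acceptable. Then, for every $z>0$,*

$$
\Pr\{F_1\cap\dots\cap F_k,\ D\ge z\mid\mathcal S\}\le\Pr\{\chi^2_k\ge z^2\}.
$$

*For $k=2$ the bound equals $e^{-z^2/2}$.*

The idea comes from an identity of Shuster (1968). When Brownian motion drifts toward a line, its squared standardized error at the first passage time is exactly $\chi^2_1$. Stopping can determine the sign of this error and tie its size to the sample size. The Cauchy–Schwarz argument of Scheffé (1953) is unaffected by either.

The proof must also handle discrete inspection, the unknown correlation, and acceptable solutions that drift away from the line. For these solutions the $\chi_1^2$ bound is false (see Remark 1), but the $\chi^2_k$ bound holds from $k=2$ onward.

The next theorem shows that the bound cannot be improved by any constant factor.

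**Theorem 2** *Fix $k\ge2$ and nonzero $c_1,\dots,c_k$. Let $y_i=Q-\epsilon$, $\omega_i=1$, $X_{ij}=-Y_{ij}/c_i$ and $N_i=n_0$. Let $\epsilon\to0$ and $n_0\to\infty$, with $\epsilon^2n_0\to0$ and $h\to h_0\in(0,\infty)$. Then*

$$
p(z)=\liminf\Pr\{F_1\cap\dots\cap F_k,\ D>z\}
$$

*satisfies $p(z)\ge(1-o(1))\Pr\{\chi^2_k\ge z^2\}$ as $z\to\infty$. The same is true when $D$ is replaced by the ordinary statistic based on the means and sample variances of all $\tau_i$ observations.*

The condition on $h$ holds when the error bound (1) is held fixed. Since $e^{-z^2/2}/\bar\Phi(z)\sim\sqrt{2\pi}\,z$, ordinary screening after the check can exceed its nominal error by an arbitrarily large factor, even when both solutions are desirable.

**Remark 1** In the same limit, take one solution with $y_1=Q+\epsilon$, $c_1=1$ and $X_{1j}=-Y_{1j}$. Then $\liminf\Pr\{F_1,D>h_0\}\ge\frac12e^{-h_0^2/2}$ (Appendix A.3). For $h_0\ge2$ this exceeds $\Pr\{\chi_1^2\ge h_0^2\}$, so Theorem 1 fails for $k=1$.

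We next remove the true variances from the threshold. For independent $\Xi_1,\Xi_2\sim\chi^2_\nu/\nu$ and an independent $\chi_d^2$ variable, define

$$
\Psi_d(t)=\Pr\{\chi^2_d\ge t^2\min(\Xi_1,\Xi_2)\}.
$$

We have $\Psi_2(t)\le2(1+t^2/\nu)^{-\nu/2}$, and $\Psi_2(t)\to e^{-t^2/2}$ as $\nu\to\infty$.

**Corollary 1** *Let $i\ne\ell$ be desirable or acceptable, and consider the event*

$$
F_i\cap F_\ell\cap\{L_\ell-U_i\ge x_\ell-x_i+w\}.
$$

*(a) If $w=t\,(S_i^2/n_i+S_\ell^2/n_\ell)^{1/2}$ with $t>0$, its probability is at most $\Psi_2(t)$.*

*(b) For $0<\eta<1$, let $q_n$ be the lower $\eta/(n(n-1))$ quantile of $\chi^2_{n-1}$, and put $\hat\sigma_i^2=\sum_{j\le n_i}(X_{ij}-\bar X_i(n_i))^2/q_{n_i}$. If $w=z\,(\hat\sigma_i^2/n_i+\hat\sigma_\ell^2/n_\ell)^{1/2}$ with $z>0$, its probability is at most $e^{-z^2/2}+2\eta$.*

Because $q_n/(n-1)\to1$, the threshold in (b) approaches the known-variance threshold after long checks, even when $n_0$ is small.

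### 3.3 Algorithm D

The following algorithm has the stages of Algorithm A of Tsai and Yang (2017), but it never restarts. We call generation *fixed* if the candidates and the iterations in which they appear are independent of the simulation output. We call it *adaptive* if they may depend in any way on output already observed, as in neighborhood search. No solution is generated twice.

**Setup:** Choose the number of iterations $R$, sample sizes $N_0\ge n_0\ge2$, a growth factor $G\ge1$, and an upper bound $K\ge2$ on the number of candidates. Split $\alpha\in(0,1)$ into positive parts $\alpha_f+\alpha_s+\alpha_2$. Put $(d,P)=(2,K-1)$ for fixed generation and $(d,P)=(3,K(K-1))$ for adaptive generation. Determine $h$, $t$ and $g$ from

$$
\tfrac12(1+h^2/\nu)^{-\nu/2}=\frac{\alpha_f}{K},\qquad 
\Psi_d(t)=\frac{\alpha_s}{RP},\qquad 
\Pr\{|T_1|+|T_2|\ge g\}=\frac{\alpha_2}{P},
$$

where $T_1,T_2$ are independent Student variables with $\nu$ degrees of freedom. Set $r=0$.

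**Feasibility Check Stage:** Generate the candidates of iteration $r$ and check them, recording their objective observations. Add those declared feasible to the survivors.

**Objective Screening Stage:** For a survivor $i$ generated in iteration $r_i$, put $N_i=\sum_{j=r_i}^r\lceil N_0G^j\rceil$ and bring its sample size up to $n_i'$. Eliminate $i$ if another survivor $\ell$ satisfies

$$
L_\ell-U_i\ge t\,(S_i^2/n_i+S_\ell^2/n_\ell)^{1/2}.
$$

**Stopping Rule:** Increase $r$ by one. If $r<R$, return to the Feasibility Check Stage.

**Selection Stage:** If at most one solution survives, report that outcome. Otherwise, bring each survivor up to at least $m_i=\max\{n_0,\lceil g^2S_i^2/\delta^2\rceil\}$ replications and select the largest overall sample mean.

**Theorem 3** *Under the model of Sect. 2, Algorithm D satisfies (2) for both fixed and adaptive generation, with the corresponding values of $(d,P)$.*

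The larger constants for adaptive generation account for the dependence identified by Eckman and Henderson (2018). The selection stage is a two-stage rule in the manner of Rinott (1978), with a constant that allows for inherited samples of data-dependent size.

### 3.4 Reuse in Algorithm B-2

Algorithm B-2 of Tsai and Yang (2017) reverses the order of the stages. It performs $R$ objective screenings at error level $\alpha'$, restores the solutions that these eliminated, and checks feasibility. It then screens once more at level $\alpha'$ using the earlier observations, and selects at error level $\alpha_2$.

Their Theorem 4 conjectures that a clearly best solution, given that it is declared feasible, is selected with probability at least $1-\alpha'-\alpha_2$. The only property of their check that we use is that it takes no further replications when those on hand already lie beyond its acceptance boundary.

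**Theorem 4** *The conjecture fails for two desirable solutions whose objective and constraint outputs are independent, in each of the following cases:*

*(a) $R\ge2$ and $0<\alpha'<1/2$ are given, and $\alpha_2$ is sufficiently small;*

*(b) $\alpha',\alpha_2>0$ with $\alpha'+\alpha_2<1/2$ are given, and $R$ is sufficiently large.*

A wrongly eliminated solution is restored with the same data that eliminated it. The last screening can therefore repeat an error made in any of the $R$ earlier ones.

## 4 Numerical illustration

Table 1 evaluates the known-variance formulas for one comparison with allowable error $\beta$. Here $\bar\Phi(z_\beta)=\beta$, and $z_\beta^*=\sqrt{2\log(1/\beta)}$ is the critical value given by Theorem 1. The entries are computed from these formulas, not simulated.

**Table 1** Critical values with a restart and with reuse

| $\beta$ | $z_\beta$ | Reuse error bound at $z_\beta$ | $z_\beta^*$ | $(z_\beta^*/z_\beta)^2$ |
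|---|---|---|---|---|
| $10^{-2}$ | 2.33 | $6.7\times10^{-2}$ | 3.03 | 1.70 |
| $10^{-3}$ | 3.09 | $8.4\times10^{-3}$ | 3.72 | 1.45 |
| $10^{-4}$ | 3.72 | $9.9\times10^{-4}$ | 4.29 | 1.33 |
| $10^{-5}$ | 4.26 | $1.1\times10^{-4}$ | 4.80 | 1.27 |

A restart spends $\tau_i+N_i$ replications and screens with $N_i$ of them. Reuse spends $\max\{\tau_i,N_i\}$ and screens with all but at most one. Its threshold is shorter whenever $n_i/N_i$ exceeds the last column for both solutions. Long checks therefore favor reuse. When both checks end early, reuse saves their replications but has the longer threshold, so we do not claim that Algorithm D is always cheaper.

## 5 Conclusions

For normal output and the triangular feasibility check, the restart can be replaced by a change of critical value and a precaution involving the last replication. With known variances, the chi-square critical value is valid for combinations of two or more desirable or acceptable solutions, and its error bound is asymptotically sharp.

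We have not determined whether Theorem 1 remains true without the precaution, and we do not claim that the constants for estimated variances or adaptive generation are optimal. Multiple constraints and common random numbers are natural next cases.

## Appendix

### A.1 Two lemmas for one solution

Fix a solution with $y\le Q+\epsilon$, drop its index, and condition on $\mathcal S$ throughout. Put $W_j=\sum_{l\le j}(y-Y_l)/\omega$. The first-stage deviations are independent of the first-stage sums and of later observations. Hence, for $j\ge n_0$,

$$
\sum_{l\le j}(X_l-x)/\sigma=\rho W_j+\bar\rho W_j',\qquad \bar\rho=\sqrt{1-\rho^2},
$$

where $-\rho$ is the output correlation and $W,W'$ are distributed as independent standard Brownian motions at integer times. Define

$$
a=\frac{h^2V^2}{2\epsilon\omega}>0,\qquad b=\frac{y-Q-\epsilon/2}{\omega},\qquad u=2\sqrt{ab^+}.
$$

Before the check stops, $\Gamma$ is positive. Since $b\omega\le\epsilon/2$, the stopping rule gives

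$$
W_\tau\ge a+b\tau\ \text{ on }F;\qquad W_j<a+bj\ \text{ and }\ bj<a\quad\text{for }n_0\le j<\tau. \tag{3}
$$

We use the Bachelier–Lévy formula (see Siegmund 1985, Chap. III). A standard Brownian motion reaches the line $a'+bs$, with $a'>0$, by time $m$ with probability

$$
\bar\Phi\Big(\frac{a'+bm}{\sqrt m}\Big)+e^{-2a'b}\,\bar\Phi\Big(\frac{a'-bm}{\sqrt m}\Big). \tag{4}
$$

It reaches the line eventually with probability $e^{-2a'b^+}$. Below, $Z$ and $Z'$ are independent standard normal variables, and $M=\bar\Phi/\phi$ is the Mills ratio, which is decreasing.

**Lemma 1** *Let $H$ be either $W_n/\sqrt n$ or $-W_{n'}/\sqrt{n'}$. For every real $z$,*

$$
\Pr\{F,\ H\ge z\}\le e^{-u^2/2}\Pr\{\sqrt{u^2+Z^2}\ge z\}.
$$

*Proof* By (3), $\Pr(F)\le e^{-2ab^+}=e^{-u^2/2}$, which settles the case $z\le u$. Let $z>u$. The right side then equals $2q$, where

$$
q=\phi(z)M\big(\sqrt{z^2-u^2}\big)\ge\bar\Phi(z).
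$$

First let $H=W_n/\sqrt n$. Consider the finite set of integers

$$
\mathcal N=\{j\ge N:\ z\sqrt j<a+bj,\ bj<a\}.
$$

If $H\ge z$ and $\tau>N$, then $n=\tau-1$ belongs to $\mathcal N$ by (3). If $\mathcal N$ is empty, the event in the lemma therefore implies $W_N\ge z\sqrt N$, and its probability is at most $\bar\Phi(z)$.

Otherwise, put $m=\max\mathcal N$ and $a'=z\sqrt m-bm<a$. The event implies $\tau\le m+1$. If $\tau\le m$, then $W_\tau\ge a'+b\tau$. If $\tau=m+1$, then $W_m\ge z\sqrt m=a'+bm$. In both cases $W$ reaches the line $a'+bs$ by time $m$.

We claim that

$$
z-2b\sqrt m\ge\sqrt{z^2-u^2}. \tag{5}
$$

This is immediate for $b\le0$. For $b>0$, the polynomial $bv^2-zv+a$ has roots $(z\pm\sqrt{z^2-u^2})/(2b)$, whose geometric mean is $\sqrt{a/b}$. The polynomial is positive at $v=\sqrt m$, and $\sqrt m<\sqrt{a/b}$. Thus $\sqrt m$ lies below the smaller root, which proves (5).

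By (5), $a'-bm>0$. Since also $a'+bm=z\sqrt m>0$, we have $a'>0$. Formula (4) now bounds the probability by

$$
\bar\Phi(z)+\phi(z)M(z-2b\sqrt m)\le2q.
$$

Next let $H=-W_{n'}/\sqrt{n'}$. If $\tau\le N$, the event implies $W_N\le-z\sqrt N$. If $\tau>N$, it implies $a+b\tau\le W_\tau\le-z\sqrt\tau$. In this case there is a least integer $m\ge n_0$ with $a+bm\le-z\sqrt m$; it is nonrandom, and $\tau\ge m$. We then have $W_m\le-z\sqrt m$, directly if $\tau=m$ and by (3) if $\tau>m$. The total probability is at most $2\bar\Phi(z)\le2q$. ∎

Define the one-sided errors

$$
\Delta^+=\sqrt n\,(L-x)^+/\sigma,\qquad \Delta^-=\sqrt n\,(x-U)^+/\sigma .
$$

**Lemma 2** *Let $\Delta$ be $\Delta^+$ or $\Delta^-$. There is a measure $\mu$ on $[0,\infty)$ with $\int e^{v/2}\mu(dv)\le1$ such that, for every nonnegative nondecreasing $f$,*

$$
E[\mathbf 1_Ff(\Delta^2)]\le\int Ef(\chi^2_1+v)\,\mu(dv).
$$

*If $y\le Q+\epsilon/2$, then $\mu$ can be taken to be the unit mass at zero.*

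*Proof* Replacing $X$ by $-X$ interchanges the two errors, so consider $\Delta^+$. For both $m=n$ and $m=n'$,

$$
\Delta^+\le\big(\rho W_m/\sqrt m+\bar\rho W_m'/\sqrt m\big)^+ .
$$

Choose $m=n$ if $\rho\ge0$ and $m=n'$ if $\rho<0$. Since $m$ is a function of $W$, the variable $Z'=W_m'/\sqrt m$ is standard normal and independent of $W$. Thus $\Delta^+\le(|\rho|H+\bar\rho Z')^+$, with $H$ as in Lemma 1. This bound is nondecreasing in $H$, so Lemma 1 gives

$$
E[\mathbf 1_Ff(\Delta^2)]\le e^{-u^2/2}Ef(\Lambda),\qquad 
\Lambda=\big(|\rho|\sqrt{u^2+Z^2}+\bar\rho Z'\big)^2 .
$$

Integrating over $Z'$ and then over $Z$, we obtain, for $\theta\ge0$,

$$
Ee^{-\theta\Lambda}=(1+2\theta)^{-1/2}\exp\Big(-\frac{\theta\rho^2u^2}{1+2\theta\bar\rho^2}\Big).
$$

The first factor is the Laplace transform of $\chi^2_1$. For $0<|\rho|<1$, the second is that of $\xi=\bar\rho^2\chi^2_{2J}$, where $J$ is Poisson with mean $\rho^2u^2/(2\bar\rho^2)$ and $\chi_0^2=0$. This is a scaled noncentral chi-square variable with zero degrees of freedom (Siegel 1979). It satisfies

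$$
Ee^{\xi/2}=E\rho^{-2J}=e^{u^2/2}.
$$

For $\rho=0$ take $\xi=0$, and for $|\rho|=1$ take $\xi=u^2$. In all cases, let $\mu$ be $e^{-u^2/2}$ times the law of $\xi$. If $y\le Q+\epsilon/2$, then $u=0$ and $\xi=0$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Let $\Delta_i$ be $\Delta_i^+$ if $c_i>0$ and $\Delta_i^-$ otherwise. The Cauchy–Schwarz inequality gives $D\le(\sum_i\Delta_i^2)^{1/2}$. The solutions are independent given $\mathcal S$. Applying Lemma 2 to each in turn bounds the probability in Theorem 1 by

$$
\int\Pr\Big\{\chi^2_k\ge z^2-\sum_iv_i\Big\}\prod_i\mu_i(dv_i). \tag{6}
$$

For $k\ge2$, the continuous function $s\mapsto e^{s/2}\Pr\{\chi^2_k\ge s\}$ is nondecreasing on the real line. Indeed, it equals $e^{s/2}$ for $s\le0$, and it is a constant multiple of $\int_0^\infty(s+v)^{k/2-1}e^{-v/2}dv$ for $s\ge0$. Hence (6) is at most

$$
\Pr\{\chi^2_k\ge z^2\}\prod_i\int e^{v/2}\mu_i(dv)\le\Pr\{\chi^2_k\ge z^2\}.
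$$

This proves Theorem 1.

For Corollary 1(a), put $\Xi_i=S_i^2/\sigma_i^2$. The event implies $D\ge t\min(\Xi_i,\Xi_\ell)^{1/2}$, and this threshold is $\mathcal S$-measurable. Apply Theorem 1 and take expectations.

For (b), a union bound over the possible sample sizes gives

$$
\Pr\{\hat\sigma_i<\sigma_i\}\le\sum_{n\ge2}\frac{\eta}{n(n-1)}=\eta .
$$

If neither variance is underestimated, the event implies $D\ge z$. ∎

### A.3 Proofs of Theorem 2 and Remark 1

Put $A=h_0^2/2$. For each solution, represent $W_j$ as $B(\epsilon^2j)/\epsilon$ for $j\ge n_0$, where $B$ is a Brownian motion independent of $V$. We have $h^2V^2/2\to A$ in probability. Let $T$ be the exit time of $B$ from the triangle

$$
-A-s/2<B(s)<A-3s/2 .
$$

Almost surely the exit occurs before the apex, and $B$ crosses the line immediately after touching it. By path continuity, $\epsilon^2\tau\to T$ and $\mathbf 1_F$ converges to the indicator of an upper exit, both in probability. Since $\tau\to\infty$, the sample variances are consistent. Both statistics in the theorem therefore converge in probability to

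$$
D_\infty=\frac{\sum_i\zeta_iT_i^{-1/2}}{(\sum_iT_i^{-1})^{1/2}},\qquad \zeta_i=\frac{B_i(T_i)}{\sqrt{T_i}} .
$$

It follows that $p(z)\ge\Pr\{\text{all exits are upper},\ D_\infty>z\}$.

If the lower line is ignored, the first passage density to the upper line is $As^{-3/2}\phi(\zeta(s))$, where $\zeta(s)=(A-3s/2)/\sqrt s$. Changing variables, the density of $\zeta$ is

$$
\frac{2A}{A+3s/2}\,\phi(\zeta),
$$

and $s\to0$ as $\zeta\to\infty$.

A path that first meets the lower line at time $s'<s$ is then at distance $2A-s'$ from the upper line. For small $s$, the strong Markov property bounds the contribution of such paths to the first passage density by

$$
\sup_{0<v\le s}2Av^{-3/2}\phi\Big(\frac{3A}{2\sqrt v}\Big)=o\big(s^{-3/2}\phi(\zeta(s))\big).
$$

Hence, on an upper exit, $\zeta_i$ has sub-density $(2+o(1))\phi(\zeta)$ as $\zeta\to\infty$. On this event we also have

$$
A/\sqrt{T_i}=\zeta_i+\tfrac32\sqrt{T_i}=\zeta_i+O(1/\zeta_i).
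$$

Let $\Theta$ be a compact subset of the unit sphere within the open positive orthant, and let $\pi(\Theta)$ be its normalized surface measure. Suppose that $(\zeta_i)=r\vartheta$ with $\vartheta\in\Theta$. The angle between $(\zeta_i)$ and $(T_i^{-1/2})$ is then $O(r^{-2})$, uniformly in $\vartheta$. Thus $D_\infty\ge r-Cr^{-3}$ for large $r$, with $C$ depending only on $A$ and $\Theta$. Integration in polar coordinates gives

$$
p(z)\ge(2^k-o(1))\,\pi(\Theta)\Pr\{\chi^2_k>(z+Cz^{-3})^2\}.
$$

The last probability is asymptotic to $\Pr\{\chi^2_k\ge z^2\}$. Letting $\pi(\Theta)\uparrow2^{-k}$ proves Theorem 2.

For Remark 1, the limiting triangle is $|B(s)-s|<A-s/2$. The probability of an upper exit is classical (Anderson 1960). The likelihood ratio of $B(s)-s$ with respect to driftless Brownian motion equals $e^{-A}$ along the upper side, so by symmetry the probability is $e^{-A}/2$. On that side, $\zeta=(A+T/2)/\sqrt T>\sqrt{2A}=h_0$ almost surely. ∎

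### A.4 Proof of Theorem 3

Number the candidates in order of generation. Construct the output of candidate $j$ from its own infinite stream of independent standard normal pairs. Let $\mathcal G_j$ be generated by the first $j$ streams and any randomization used in generation. The identity and arrival iteration of candidate $j$ are $\mathcal G_{j-1}$-measurable, and its stream is independent of $\mathcal G_{j-1}$. Its screening statistics for each later iteration can be defined whether or not it survives, and they are $\mathcal G_j$-measurable.

*Feasibility.* Apply (1) conditionally on $\mathcal G_{j-1}$ and sum over $j$. Outside an event of probability at most $\alpha_f$, every desirable candidate is declared feasible and no unacceptable candidate is.

*Screening.* Fix an iteration and an ordered pair $(i,\ell)$. Consider the event that $i$ is desirable, $y_\ell\le Q+\epsilon$, $x_\ell\le x_i$, and $\ell$ eliminates $i$. For fixed generation, its probability is at most $\Psi_2(t)$ by Corollary 1(a).

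For adaptive generation, the event implies

$$
\mathbf 1_{F_i}(\Delta_i^-)^2+\mathbf 1_{F_\ell}(\Delta_\ell^+)^2\ge t^2\min(\Xi_i,\Xi_\ell).
$$

Given $\mathcal G_{j-1}$, the variable $\Xi_j$ has the law $\chi^2_\nu/\nu$. Condition further on the first-stage deviations of candidate $j$. Lemma 2 shows that $\mathbf 1_{F_j}(\Delta_j^\pm)^2$ is stochastically dominated by $\chi^2_1$ if $j$ is desirable. It is dominated by $\chi_2^2$ whenever $y_j\le Q+\epsilon$, because for $s>0$

$$
\int\Pr\{\chi^2_1+v\ge s\}\,\mu(dv)\le\int e^{-(s-v)/2}\mu(dv)\le e^{-s/2}.
$$

These dominating laws do not depend on the past. Integrating out the later candidate and then the earlier one therefore gives the bound $\Psi_3(t)$.

*Selection.* If $\ell$ is selected over $i$ and $x_i\ge x_\ell+\delta$, then

$$
\sup_{n\ge m_\ell}(\bar X_\ell(n)-x_\ell)+\sup_{n\ge m_i}(x_i-\bar X_i(n))\ge\delta. \tag{7}
$$

Given $\mathcal G_{j-1}$ and the first-stage deviations of candidate $j$, the sequence $(\bar X_j(n)-x_j)/\sigma_j$, $n\ge n_0$, is distributed as $B(1/n)$. By the reflection principle, either supremum for candidate $j$ is stochastically dominated by

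$$
\sigma_j|Z|/\sqrt{m_j}\le\delta|Z|/(g\sqrt{\Xi_j}).
$$

The same successive integration bounds the probability of (7) by $\Pr\{|T_1|+|T_2|\ge g\}$.

With fixed generation, the clearly best candidate is independent of the output, so only $K-1$ pairs matter. With adaptive generation, we use all $K(K-1)$ ordered pairs. The total error is at most

$$
\alpha_f+RP\,\Psi_d(t)+P\Pr\{|T_1|+|T_2|\ge g\}=\alpha. \qquad ∎
$$

### A.5 Proof of Theorem 4

Start with two solutions, generate no others, and take $N_0\ge n_0\ge2$. Let all outputs be independent, with

$$
X_{1j}\sim N(\delta,1),\qquad X_{2j}\sim N(0,\delta^2),\qquad Y_{ij}\sim N(Q-1/\delta,1).
$$

Let $\delta\to0$ with the other parameters fixed. Solution 1 is clearly best for small $\delta$. With probability tending to one, both solutions pass every constraint screening and are declared feasible without further sampling. Conditioning on the feasibility of solution 1 thus has no effect in the limit.

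Put $N(r)=\sum_{j\le r}\lceil N_0G^j\rceil$. Let $T_r$ be the Student statistic of the first $N(r)$ values of $X_{1j}-\delta$, and let $t_r$ be its $1-\alpha'$ quantile. With two solutions, the screening threshold of Algorithm B-2 is the root sum of squares of their estimated standard errors, each multiplied by its $1-\alpha'$ Student quantile.

All sample means and variances of solution 2 used in screening tend to zero. Hence, outside an event of vanishing probability, an elimination occurs at the first $r<R$ with $|T_r|\ge t_r$, if there is one. Solution 1 is the one eliminated if $T_r<0$. It then receives no more observations, so the last screening eliminates it again. By symmetry,

$$
\limsup_{\delta\to0}\Pr\{\text{select }1\mid F_1\}\le1-\frac{p_R}{2},\qquad 
p_R=\Pr\{|T_r|\ge t_r\text{ for some }r<R\}.
$$

We have $p_1=2\alpha'$, and the event $\{|T_0|<t_0,\ |T_1|>t_1\}$ has positive probability. Thus $p_R>2\alpha'$ for $R\ge2$, and any $\alpha_2<p_R/2-\alpha'$ proves (a).

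The event that $|T_r|\ge t_r$ infinitely often has probability at least $2\alpha'$. It is invariant under finite permutations of the observations, so its probability is one by the Hewitt–Savage law. Hence $p_R\to1$, which proves (b). ∎
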